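# Generalization Implies Low Evaluated CMI

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds based on the evaluated conditional mutual information (e-CMI) show that a learning algorithm generalizes if its losses reveal little about which points it was trained on. We prove the converse. For binary losses, every distribution, and every algorithm, the e-CMI per sample is $O(\eta\log(1/\eta))$ and the samplewise e-CMI is $O(\eta)$. Here, $\eta$ is the generalization gap plus twice the optimization error plus $(2n)^{-1/2}$, and both orders are sharp as $\eta\to0$. Hence, an approximate empirical risk minimizer generalizes if and only if its e-CMI is sublinear, which was previously known for interpolating algorithms. For arbitrary bounded losses, we pass each loss difference through a noisy binary channel. The resulting disintegrated samplewise bound is tight for every algorithm, up to its optimization error, and it characterizes the minimax sample complexity of every learning problem. Removing the noise, the samplewise decomposition, or the disintegration can cost a polynomial factor, whichever algorithm is used.

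## 1 Introduction

Information-theoretic generalization bounds control the gap between population and training loss by the information that an algorithm extracts from its data [1, 2]. In the conditional mutual information (CMI) framework [3], the training set is a random half of a supersample, and one measures how much the output reveals about which half was chosen. The evaluated CMI (e-CMI) counts only the information carried by the losses. Its samplewise and disintegrated forms, developed by Harutyunyan et al. [4] and by Hellström and Durisi [5], are numerically accurate for neural networks and recover classical bounds based on the VC and Natarajan dimensions.

These results suggest that e-CMI could be a unifying explanation of generalization [5]. For this to be true, low e-CMI must also be *necessary*. Haghifam et al. [6, 7] proved necessity for binary losses and interpolating algorithms; see also [8]. Their argument uses the fact that the loss matrix of such an algorithm is sparse when it generalizes. It gives nothing when even the best hypothesis errs on a constant fraction of the data. Outside interpolation, exact expressions are known for information measures that do not condition on the supersample [9], but these measures are functions of the training and population losses themselves.

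A related line of work asks whether *some* algorithm with low information attains the optimal rate. This holds for realizable VC classes [10]. In stochastic convex optimization, the answer is negative for the CMI and for several variants [11, 12, 13], although lossy versions of the CMI avoid the known counterexamples [14]. To our knowledge, no e-CMI bound has been shown to attain the minimax rate in every learning problem.

**Contributions.** We start from one observation (Lemma 1): the losses of an algorithm that nearly minimizes the training loss correlate with the true training split almost as well as with any other uniformly distributed split, even one chosen after seeing the losses. From this, we obtain i) sharp converses for the full-sample and samplewise e-CMI of an arbitrary algorithm (Theorem 1); ii) a characterization of the algorithms whose loss differences carry sublinear information (Theorem 2); iii) a two-sided bound for all bounded losses (Theorem 3); and iv) a converse for individual runs (Theorem 4). We then show that the two-sided bound characterizes minimax learning (Theorem 5), and that each of its three ingredients is needed (Theorem 6).

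The closest precursors outside information theory concern stability. Mukherjee et al. [15] relate the generalization of empirical risk minimization to pointwise stability. Shalev-Shwartz et al. [16] show that every learnable problem has a stable approximate empirical risk minimizer, with a polynomial loss in the rate.

### Preliminaries and Notation

Logarithms are natural. We let $h(x)$ be the binary entropy function for $x\le1/2$ and set $h(x)=\log2$ for $x>1/2$, so that $h$ is concave and nondecreasing. The disintegrated mutual information $I^W(X;Y)$ is the mutual information under the conditional law given $W$. Its mean is $I(X;Y|W)$.

A *learning problem* consists of a sample space $\mathcal Z$, a hypothesis space $\mathcal F$, and a loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$. The loss is *binary* if it takes values in $\{0,1\}$. We assume that all infima over $\mathcal F$ are measurable, which holds, for example, if $\mathcal F$ or $\mathcal Z$ is countable.

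**CMI setting.** The supersample $\tilde Z\in\mathcal Z^{n\times2}$ has independent entries with law $\mathcal D$, and its columns are indexed by $0$ and $1$. The membership vector $S$ is uniform on $\{0,1\}^n$, and $R$ is the random seed. These three variables are independent. An algorithm $\mathcal A$ receives $R$ and $(\tilde Z_{i,S_i})_{i\le n}$, and outputs $F\in\mathcal F$.

For $f\in\mathcal F$, let $\lambda(f)$ be the matrix with entries $\ell(f,\tilde Z_{i,j})$, and let $\Delta_i(f)=\lambda_{i,1}(f)-\lambda_{i,0}(f)$. We write $\lambda=\lambda(F)$, $\Delta=\Delta(F)$, and $\sigma_i=1-2S_i$. The e-CMI is $I(\lambda;S|\tilde Z)$, and its samplewise version is $I(\lambda_i;S_i|\tilde Z)$, where $\lambda_i$ is the $i$th row.

Let $L_S(f)$, $L_{\bar S}(f)$, and $\tilde L(f)$ be the mean losses of $f$ on the training points, the other $n$ points, and the whole supersample. With $\hat L=\mathbb E L_S(F)$ and $L_{\mathcal D}=\mathbb E L_{\bar S}(F)$, the generalization gap is
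$$\mathrm{gen}=L_{\mathcal D}-\hat L=\tfrac1n\mathbb E\langle\sigma,\Delta\rangle .$$
The square-root bound [5, Thm. 1], Jensen's inequality, and the independence of the $S_i$ give
$$|\mathrm{gen}|\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{2I^{\tilde Z}(\lambda_i;S_i)}\le\sqrt{\frac2n\sum_{i=1}^nI(\lambda_i;S_i|\tilde Z)}\le\sqrt{\frac2nI(\lambda;S|\tilde Z)}.\tag{1}$$

**Optimization error.** A *penalty* is a function $\Omega:\mathcal F\to(-\infty,\infty]$ that is bounded below by a constant and satisfies $\mathbb E\Omega(F)<\infty$. It may depend on $(\tilde Z,R)$, but not on $S$. It is *fixed* if it does not depend on $(\tilde Z,R)$ either. We define
$$\mathrm{opt}_\Omega=\mathbb E\Big[L_S(F)+\Omega(F)-\inf_f\big(L_S(f)+\Omega(f)\big)\Big],\qquad\kappa_\Omega=\mathrm{gen}+2\,\mathrm{opt}_\Omega .$$
The main case is $\Omega=0$, for which $\mathrm{opt}_0$ is the usual optimization error.

## 2 Average Converse Bounds

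### 2.1 Main Lemma

In the following lemma, the signs $\xi$ may depend arbitrarily on the output of the algorithm, subject to the stated independence. All proofs are given in Appendix A.

**Lemma 1.** *Consider the CMI setting.*

*(i) If $\xi$ is uniform on $\{\pm1\}^n$ and independent of $(\tilde Z,R)$, then $\mathbb E\langle\xi,\Delta\rangle\le n\kappa_\Omega$ for every penalty $\Omega$.*

*(ii) If $\xi$ is uniform on $\{\pm1\}^{n\times2}$ and independent of $\tilde Z$, then $\mathbb E\langle\xi,\lambda\rangle\le n\kappa_\Omega+\sqrt{n/2}$ for every fixed penalty $\Omega$.*

*(iii) The bound in (ii) also holds for $\mathbb E\sum_i\sigma_i\psi_i(\lambda_i)$, where each $\psi_i:[0,1]^2\to[0,1]$ may depend on $\tilde Z$ and is 1-Lipschitz in the maximum norm.*

Taking $\xi=\pm\sigma$ in (i) shows that $|\mathrm{gen}|\le\kappa_\Omega$. To pass from correlation to information, we construct the signs one at a time. For uniform distributions on subsets of the cube, the next lemma is closely related to the counting bounds of Barvinok and Samorodnitsky [17].

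**Lemma 2.** *Let $V_1,\dots,V_m$ take values in a set of $q\ge2$ integers, and let $W$ be a random variable. Suppose that $\mathbb E\langle\xi,V\rangle\le mw$ for every $\xi$, possibly on an enlarged probability space, that is uniform on $\{\pm1\}^m$ and independent of $W$. Then,*
$$H(V|W)\le m\big(h(w)+w\log(q-1)\big).$$

### 2.2 Converses for Binary Losses

We can now state our main result.

**Theorem 1 (Converse for the e-CMI).** *Consider the CMI setting with a binary loss. Let $\Omega$ be a fixed penalty and let $\eta=\kappa_\Omega+(2n)^{-1/2}$. Then,*
$$I(\lambda;S|\tilde Z)\le H(\lambda|\tilde Z)\le2n\,h(\eta/2).\tag{2}$$
*Furthermore,*
$$\frac1n\sum_{i=1}^nI(\lambda_i;S_i|\tilde Z)\le2\eta\log2.\tag{3}$$

Counting the ones in $\lambda$ gives the bound $2n\,h((\hat L+L_{\mathcal D})/2)$. For $\Omega=0$, (2) says that the expected minimum training loss can be subtracted inside $h$, at a cost of order $n^{-1/2}$. No assumption on the size of $\mathcal F$ is needed. Combining Theorem 1 with (1) gives the following equivalence.

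**Corollary 1 (Universality).** *Consider a sequence of problems with binary losses, distributions, and algorithms, indexed by $n$. Assume that $\mathrm{opt}_\Omega\to0$ for some sequence of fixed penalties. Then,*
$$\mathrm{gen}\to0\iff\frac1n\sum_{i=1}^nI(\lambda_i;S_i|\tilde Z)\to0\iff I(\lambda;S|\tilde Z)=o(n).$$

Interpolating algorithms have $\mathrm{opt}_0=0$, so this contains the universality theorem of [6].

The proof of (3) also bounds membership inference. An attacker who knows $\tilde Z$ and the algorithm, and who sees $\lambda_i$, guesses $S_i$ with probability at most $1/2+\eta$ on average over $i$. Overfitting is not necessary for membership inference in general [18], but it is necessary for these attacks on approximate minimizers.

**Remark 1 (Sharpness).** Let $\mathcal D$ be uniform on $[0,1]$, let $\mathcal F$ be the Borel sets, and let $\ell(f,z)=\mathbf 1\{z\in f\}$. The minimum training loss is zero.

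- Output the training points in $[0,t]$. Then $\kappa_0=t$, and $\lambda_i$ reveals $S_i$ whenever row $i$ meets $[0,t]$. The left side of (3) is $(2t-t^2)\log2$, so the constant in (3) is optimal.
- Split the sample into blocks of size $2^j$. In each block, read the bits $\mathbf 1\{z>1/2\}$ of the first $j$ points as an index, and put the point with this index into $F$. Then $\kappa_0=2^{-j}$. On average, half of these bits determine the corresponding $S_i$, so $I(\lambda;S|\tilde Z)\ge\frac n2\kappa_0\log(1/\kappa_0)$. Thus, the logarithm in (2) is needed.
- Output the symmetric difference of $(1/2,1]$ and the training set. Then $\mathrm{gen}=0$ and $I(\lambda;S|\tilde Z)=n\log2$. Thus, the optimization error cannot be dropped.

If we allow general penalties, approximate minimization becomes necessary as well. We state this for the loss differences of [8], conditioned on the seed as in [5, Thm. 2].

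**Theorem 2 (Characterization of low-information algorithms).** *Consider the CMI setting with a binary loss, and let $\kappa_*$ be the infimum of $\kappa_\Omega$ over all penalties. Then,*
$$\frac{\kappa_*^2}{2}\le\frac{I(\Delta;S|\tilde Z,R)}{n}\le h(\kappa_*)+\kappa_*\log2.\tag{4}$$
*Hence, for any sequence of algorithms, $I(\Delta;S|\tilde Z,R)=o(n)$ if and only if $\mathrm{gen}\to0$ and $\mathrm{opt}_\Omega\to0$ for some sequence of penalties.*

### 2.3 A Two-Sided Bound for Bounded Losses

Theorem 1 fails for real-valued losses, since their low-order digits can encode $S$. We therefore add noise to the evaluation and leave the algorithm unchanged. Fix $\rho\in(0,1)$. Given all other variables, let $B_1,\dots,B_n\in\{\pm1\}$ be independent with means $\rho\Delta_i$, and define
$$\mathcal B_\rho=\frac1{\rho n}\sum_{i=1}^n\mathbb E\sqrt{2I^{\tilde Z}(B_i;S_i)} .$$

**Theorem 3 (Two-sided square-root bound).** *Consider the CMI setting with any loss in $[0,1]$. For every penalty $\Omega$,*
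$$|\mathrm{gen}|\le\mathcal B_\rho\le\frac{\mathrm{gen}+2\,\mathrm{opt}_\Omega}{\sqrt{1-\rho^2}}.\tag{5}$$

There is no additive term in (5), so it also captures fast rates. For an exact minimizer, penalized or not, $\mathcal B_\rho$ converges to the generalization gap as $\rho\to0$.

## 3 A High-Probability Converse

The single-draw bounds of [5, App. B.3] use the information density $\imath=\log\big(P_{\lambda|\tilde ZS}(\lambda)/P_{\lambda|\tilde Z}(\lambda)\big)$. It can be bounded by the gap and optimization error of the run at hand, regardless of how the algorithm behaves on other runs.

**Theorem 4 (Single-draw converse).** *Consider the CMI setting with a binary loss, and let*
$$\hat\kappa=L_{\bar S}(F)-L_S(F)+2\Big(L_S(F)-\inf_fL_S(f)\Big).$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$ over $(\tilde Z,S,R)$,*
$$\imath\le2n\,h\bigg(\frac{\hat\kappa}2+2\sqrt{\frac{\log(3/\delta)}n}\bigg)+\log\frac{3(2n+1)}\delta .$$

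## 4 Completeness of the e-CMI Framework

Let $L^*=\inf_f\mathbb E_{Z\sim\mathcal D}\ell(f,Z)$, and let
$$\varepsilon_n=\inf_{\mathcal A}\sup_{\mathcal D}(L_{\mathcal D}-L^*)$$
be the minimax excess risk over randomized algorithms and all distributions. Define the *optimism* $G_n=L^*-\mathbb E\inf_fL_S(f)\ge0$. Then,
$$\kappa_0=(\hat L-L^*)+(L_{\mathcal D}-L^*)+2G_n.\tag{6}$$
Learnability implies that $G_n\to0$ [16]. We need a version of this fact that preserves the rate.

**Lemma 3.** *For every learning problem, every $\mathcal D$, and every $n\ge480$, we have $G_n\le4\varepsilon_{\lfloor n/480\rfloor}$.*

Together with (2) and (6), this gives a counterpart of the Natarajan bound [5, Thm. 8] that involves no combinatorial dimension. In a learnable problem with a binary loss, *every* algorithm whose training and population losses approach $L^*$ has sublinear e-CMI.

Any upper bound $\mathcal B$ on the generalization gap yields $L_{\mathcal D}-L^*\le\mathrm{opt}_0+\mathcal B$. We call the right side the excess risk *certified* by $\mathcal B$.

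**Theorem 5 (Minimax completeness).** *For every learning problem and every $n\ge480$,*
$$\varepsilon_n\le\inf_{\mathcal A}\sup_{\mathcal D}\big(\mathrm{opt}_0+\mathcal B_{1/2}\big)\le22\,\varepsilon_{\lfloor n/480\rfloor}.$$

Thus, one information-theoretic bound recovers the optimal sample complexity of every problem, up to universal constants in the sample size and the accuracy. This includes stochastic convex optimization and other problems in which uniform convergence fails.

## 5 Comparing the Bounds

We now ask what is lost by using a simpler bound. Fix a sufficiently large absolute constant $C_0$, and call a problem *regular* if $\varepsilon_m\le C_0m^{-1/2}$ for all $m$. For a bound $\mathcal B$, define
$$\mathcal V_n(\mathcal B)=\sup_{\text{regular problems}}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ (\mathrm{opt}_0+\mathcal B).$$

**Theorem 6 (Certifiable rates).** *With $\rho=1/2$, the following rates hold.*

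| | Type | Bound $\mathcal B$ | $\mathcal V_n(\mathcal B)$ |
|---|---|---|---|
| (a) | full-sample | $\sqrt{2I(\lambda;S\mid\tilde Z)/n}$ | $\Theta(n^{-1/4})$ |
| (b) | samplewise, disintegrated | $\frac1n\sum_i\mathbb E\sqrt{2I^{\tilde Z}(\lambda_i;S_i)}$ | $\Theta(n^{-1/3})$ |
| (c) | noisy, full-sample | $2\sqrt{2I(B;S\mid\tilde Z)/n}$ | $\Omega(n^{-3/8})$ |
| (d) | noisy, samplewise | $\frac2n\sum_i\sqrt{2I(B_i;S_i\mid\tilde Z)}$ | $\Theta(n^{-2/5})$ |
| (e) | noisy, samplewise, disintegrated | $\mathcal B_{1/2}$ | $\Theta(n^{-1/2})$ |

*Over regular problems with binary losses, the rate of the noiseless bound $\frac1n\sum_i\sqrt{2I(\lambda_i;S_i|\tilde Z)}$ is also $\Theta(n^{-2/5})$.*

The lower bounds in (a) and (b) adapt known fingerprinting arguments [12, 13, 19] and are included for comparison. Rows (c) and (d) show that noise alone is not enough. The samplewise decomposition and the disintegration used in [4, 5] each improve the worst-case rate by a power of $n$.

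## 6 Discussion and Limitations

For approximate minimizers of a binary loss, sublinear e-CMI is equivalent to generalization. For bounded losses, a noisy form of the bound in [5] is tight up to the optimization error and attains the minimax rate.

The optimization error in these results is global. For a nonconvex model, they are informative only if the algorithm nearly minimizes some penalized training loss. Theorem 5 concerns randomized algorithms that output elements of the comparison class, as in [16], and does not cover improper learning. We have no matching upper bound for row (c) of Theorem 6. We also do not know whether the noise is needed in Theorem 5 when the loss is binary.

## A Deferred Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** (i) For $s\in\{\pm1\}^n$, define
$$\Phi(s)=\inf_f\Big[\tilde L(f)+\Omega(f)-\frac{\langle s,\Delta(f)\rangle}{2n}\Big].$$
Since $L_S(f)=\tilde L(f)-\langle\sigma,\Delta(f)\rangle/(2n)$, we have
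$$\kappa_\Omega=2\,\mathbb E\big[\tilde L(F)+\Omega(F)-\Phi(\sigma)\big].\tag{7}$$
By the definition of $\Phi$, we have $\langle\xi,\Delta\rangle/(2n)\le\tilde L(F)+\Omega(F)-\Phi(\xi)$. The function $\Phi$ is determined by $(\tilde Z,R)$, and $(\tilde Z,R,\xi)$ has the same law as $(\tilde Z,R,\sigma)$. Hence $\mathbb E\Phi(\xi)=\mathbb E\Phi(\sigma)$, and (i) follows from (7).

(ii) Let $C(f)=2n(\tilde L(f)+\Omega(f))$. For independent $Z_a\sim\mathcal D$, let
$$M(j)=\mathbb E\inf_f\Big[\sum_{a\le j}\ell(f,Z_a)+n\Omega(f)\Big].$$
Then $\mathbb EC(F)-2M(n)=n\kappa_\Omega$. Since the loss lies in $[0,1]$, we have $M(j)\ge M(n)-(n-j)_+$.

Let $N\sim\mathrm{Bin}(2n,1/2)$ be the number of negative entries of $\xi$. The expression $\langle\xi,\lambda(f)\rangle-2n\tilde L(f)$ equals $-2$ times the sum of the losses at these entries. Since $\xi$ is independent of $\tilde Z$,
$$\mathbb E\sup_f\big[\langle\xi,\lambda(f)\rangle-C(f)\big]=-2\,\mathbb EM(N)\le-2M(n)+\sqrt{n/2},\tag{8}$$
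where we used $2\mathbb E(n-N)_+=\mathbb E|N-n|\le\sqrt{n/2}$. Setting $f=F$ proves (ii).

(iii) We use the contraction argument of [20]. Fix $\tilde Z$. For a uniform $\xi_i\in\{\pm1\}^2$ and any $v\in\mathbb R^2$, we have $\mathbb E|\langle\xi_i,v\rangle|=\|v\|_\infty$. Therefore, for any function $u$ on $\mathcal F$ that is bounded above,
$$\begin{aligned}
\mathbb E_{\sigma_i}\sup_f\big[\sigma_i\psi_i(\lambda_i(f))+u(f)\big]
&=\tfrac12\sup_{f,g}\big[\psi_i(\lambda_i(f))-\psi_i(\lambda_i(g))+u(f)+u(g)\big]\\
&\le\tfrac12\mathbb E_{\xi_i}\sup_{f,g}\big[|\langle\xi_i,\lambda_i(f)-\lambda_i(g)\rangle|+u(f)+u(g)\big]\\
&=\mathbb E_{\xi_i}\sup_f\big[\langle\xi_i,\lambda_i(f)\rangle+u(f)\big].
\end{aligned}$$
The last step uses the symmetry between $f$ and $g$ and the symmetry of $\xi_i$. Applying this to each row in turn, we find that $\mathbb E\sup_f[\sum_i\sigma_i\psi_i(\lambda_i(f))-C(f)]$ is at most the left side of (8). Setting $f=F$ proves (iii). ∎

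**Proof of Lemma 2.** Let $\mu_a$ be a conditional median of $V_a$ given $(W,V_{<a})$, chosen among the $q$ possible values. Set $\xi_a=1$ if $V_a>\mu_a$ and $\xi_a=-1$ if $V_a<\mu_a$. Break ties with fresh randomness so that $\mathbb P(\xi_a=1|W,V_{<a})=1/2$, which is possible because $\mu_a$ is a median.

The earlier signs depend only on $(W,V_{<a})$ and on earlier fresh randomness. Thus, $\xi$ is uniform and independent of $W$. Moreover,
$$\mathbb E[\xi_aV_a]=\mathbb E[\xi_a(V_a-\mu_a)]=\mathbb E|V_a-\mu_a|\ge p_a,\qquad p_a=\mathbb P(V_a\ne\mu_a).$$
Hence $\sum_ap_a\le mw$. By Fano's inequality, $H(V_a|W,V_{<a})\le h(p_a)+p_a\log(q-1)$. We conclude by summing over $a$ and using that this expression is concave and nondecreasing in $p_a$. ∎

**Proof of Theorem 1.** For (2), combine Lemma 1(ii) with Lemma 2, using $V=\lambda$, $W=\tilde Z$, $m=2n$, $q=2$, and $w=\eta/2$.

For (3), fix $\tilde Z$, and let $T_i$ be the total variation distance between the laws of $\lambda_i$ given $S_i=0$ and given $S_i=1$. Let $\psi_i$ be the indicator of the patterns in $\{0,1\}^2$ that are more likely given $S_i=0$. It is 1-Lipschitz in the maximum norm, so it has a 1-Lipschitz extension to $[0,1]^2$ with values in $[0,1]$. Since $\mathbb E[\sigma_i\psi_i(\lambda_i)|\tilde Z]=T_i/2$, Lemma 1(iii) gives
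$$\frac1n\sum_i\mathbb ET_i\le2\eta.$$
The two conditional laws have a common component of mass $1-T_i$. Hence, the channel from $S_i$ to $\lambda_i$ is a degraded version of an erasure channel with erasure probability $1-T_i$. This gives $I^{\tilde Z}(\lambda_i;S_i)\le T_i\log2$, which proves (3). The best guess of $S_i$ succeeds with probability $(1+T_i)/2$, which proves the claim about membership inference. ∎

**Proof of Theorem 2.** Since $\Delta$ is determined by $(\tilde Z,S,R)$, the mutual information in (4) equals $J=H(\Delta|\tilde Z,R)$. The upper bound follows from Lemma 1(i) and Lemma 2, with $W=(\tilde Z,R)$ and $q=3$.

For the lower bound, let $p$ be the conditional probability mass function of $\Delta$ given $(\tilde Z,R)$. For $\gamma>0$, take
$$\Omega(f)=-\tilde L(f)-\frac{\log p(\Delta(f))}{2n\gamma}.$$
By (7),
$$n\kappa_\Omega=\frac J\gamma+\frac1\gamma\,\mathbb E\log\max_vp(v)e^{\gamma\langle\sigma,v\rangle}\le\frac J\gamma+\frac1\gamma\log\mathbb E\sum_vp(v)e^{\gamma\langle\sigma,v\rangle}\le\frac J\gamma+\frac{\gamma n}2 .$$
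The last step holds because $\sigma$ is independent of $p$ and $\|v\|_2^2\le n$. Optimizing over $\gamma$ gives $\kappa_*\le\sqrt{2J/n}$. The final assertion follows from (4) and $|\mathrm{gen}|\le\kappa_\Omega$. ∎

**Proof of Theorem 3.** Let $c_i=\mathbb E[\sigma_i\Delta_i|\tilde Z]$. The signs $\xi_i=\sigma_i\,\mathrm{sign}(c_i)$, with $\mathrm{sign}(0)=1$, are uniform and independent of $(\tilde Z,R)$. By Lemma 1(i),
$$|\mathrm{gen}|\le\frac1n\sum_i\mathbb E|c_i|\le\kappa_\Omega.\tag{9}$$
Let $x_\pm=\mathbb E[B_i|\tilde Z,\sigma_i=\pm1]\in[-\rho,\rho]$, so that $x_+-x_-=2\rho c_i$. Let $g(x)$ be minus the entropy of a sign with mean $x$. Then,
$$I^{\tilde Z}(B_i;S_i)=\frac{g(x_+)+g(x_-)}2-g\Big(\frac{x_++x_-}2\Big).$$
Since $g''(x)=1/(1-x^2)$, Taylor's theorem gives
$$|c_i|\le\frac1\rho\sqrt{2I^{\tilde Z}(B_i;S_i)}\le\frac{|c_i|}{\sqrt{1-\rho^2}}.\tag{10}$$
Combining (9) and (10) proves (5). ∎

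### A.2 Proofs for Section 3

**Proof of Theorem 4.** Fix $\tilde Z$. For $\xi$ uniform on $\{\pm1\}^{n\times2}$, let
$$b(\tilde Z)=\frac1n\,\mathbb E_\xi\inf_f\sum_{(i,j):\,\xi_{i,j}=-1}\ell(f,\tilde Z_{i,j}).$$
Let $\Lambda_k$ be the set of matrices $\lambda(f)$ with exactly $k$ ones. If $V$ is uniform on a nonempty $\Lambda_k$, then $\mathbb E\langle\xi,V\rangle\le k-2nb(\tilde Z)$ under every coupling of $V$ with $\xi$. By Lemma 2,
$$\log|\Lambda_k|\le2n\,h\big(k/(2n)-b(\tilde Z)\big).$$

Let $Q$ assign mass $1/((2n+1)|\Lambda_k|)$ to each element of $\Lambda_k$. Its total mass is at most one, so $P_{\lambda|\tilde Z}(\lambda)\ge\delta Q(\lambda)/3$ with probability at least $1-\delta/3$. On this event,
$$\imath\le\log\frac1{P_{\lambda|\tilde Z}(\lambda)}\le2n\,h\big(\tilde L(F)-b(\tilde Z)\big)+\log\frac{3(2n+1)}\delta.\tag{11}$$

The calculation in (8), with $\Omega=0$, gives $\mathbb Eb(\tilde Z)\ge\mathbb E\inf_fL_S(f)-(8n)^{-1/2}$. Changing one of the $2n$ points changes $b$ by at most $1/(2n)$. Changing one of the $n$ training points changes $\inf_fL_S(f)$ by at most $1/n$. Two applications of McDiarmid's inequality show that, with probability at least $1-2\delta/3$,
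$$b(\tilde Z)\ge\inf_fL_S(f)-\frac1{\sqrt{8n}}-\Big(\frac12+\frac1{\sqrt2}\Big)\sqrt{\frac{\log(3/\delta)}n}\ge\inf_fL_S(f)-2\sqrt{\frac{\log(3/\delta)}n}.$$
We insert this into (11) and use $\tilde L(F)-\inf_fL_S(f)=\hat\kappa/2$. ∎

### A.3 Proofs for Section 4

For a finite measure $\mu$, let $\phi(\mu)=\inf_f\int\ell(f,z)\,\mu(dz)$. This function is concave and positively homogeneous, and hence superadditive. Let $P_j$ be the empirical distribution of $j$ independent points from $\mathcal D$. Then $G_j=\phi(\mathcal D)-\mathbb E\phi(P_j)$. This is nonincreasing in $j$, because $P_{j+1}$ is the average of its leave-one-out distributions.

**Proof of Lemma 3.** Let $m=\lfloor n/480\rfloor$ and $t=240m$. It suffices to show that $G_{2t}\le4\varepsilon_m$. For real $u\ge m$, define
$$K(u)=u\phi(\mathcal D)-\mathbb E\phi\big(mP_m+(u-m)\mathcal D\big).$$
By superadditivity, $K$ is nonincreasing and $K(u)\le m$.

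*Step 1: resampling.* Draw $T\ge m$ points from $\mathcal D$. Run an algorithm with worst-case excess risk at most $\varepsilon'$ on $m$ points sampled from these with replacement. Its expected total loss on the $T$ points is at most $T(\mathbb E\phi(P_T)+\varepsilon')$.

Now condition on the sampled indices, and enlarge their set to size $m$. The other $T-m$ points are independent of the output. Hence, the same expected total loss is at least $\mathbb E\phi(mP_m+(T-m)\mathcal D)$. Letting $\varepsilon'\downarrow\varepsilon_m$ gives
$$G_T\le\varepsilon_m+K(T)/T.\tag{12}$$

*Step 2: a gamma prior.* Assume for now that $\mathcal D$ has finite support, and identify measures with vectors. Let $s=1/30$ and $r=s/(1+s)=1/31$. Let the $X_z$ be independent gamma variables with shapes $a_z=t\mathcal D(z)$ and rate one. Given $X$, let the $Y_z$ be independent Poisson variables with means $sX_z$. Set
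$$\Gamma=t\phi(\mathcal D)-\mathbb E\phi(X)\ge0.$$
We claim that
$$\mathbb E\phi(t\mathcal D+Y-\mathbb EY)\ge t\phi(\mathcal D)-\Gamma/2.\tag{13}$$

The generating function of $Y_z$ is $\mathbb Ev^{Y_z}=\exp\big(a_z\sum_{j\ge1}r^j(v^j-1)/j\big)$. Thus, $Y_z$ is compound Poisson, with jumps of size $j$ at rate $a_zr^j/j$. The variable $X_z/2$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity $a_ze^{-2x}/x$. On $[j-\frac12,j+\frac12)$, this intensity is at least $a_zr^j/j$, because
$$(e^2r)^j\,e\,\big(1+\tfrac1{2j}\big)\le\tfrac32e^3/31<1.$$
Split the process into two independent parts, the first of which has constant intensity $a_zr^j/j$ on each such interval. Round the points of the first part to the nearest integer and sum them. The result $Y'_z$ has the law of $Y_z$, and the rounding errors have conditional mean zero.

Doing this independently for each $z$ couples a copy $X'$ of $X$ with a copy $Y'$ of $Y$ such that
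$$\mathbb E\big[(t\mathcal D+X')/2\,\big|\,Y'\big]=t\mathcal D+Y'-\mathbb EY'.$$
Jensen's inequality and $\phi((t\mathcal D+X')/2)\ge(t\phi(\mathcal D)+\phi(X'))/2$ now give (13).

*Step 3: $\Gamma\le4t\varepsilon_m$.* Let $P=X/\sum_zX_z$ and $N=\sum_zY_z$. Then $P$ has a Dirichlet distribution and is independent of $(\sum_zX_z,N)$. Given $(P,N)$, the vector $Y$ counts $N$ independent draws from $P$.

Let $e_j$ be the Bayes excess risk with $j$ samples under this prior on $P$, that is,
$$e_j=\mathbb E\phi(\mathbb E[P|j\text{ samples}])-\mathbb E\phi(P).$$
It is nonincreasing in $j$, with $e_0=\Gamma/t$ and $e_m\le\varepsilon_m$. By conjugacy,
$$\mathbb E[X|Y]=\frac{t\mathcal D+Y}{1+s}=w\,\mathbb E[P|Y],\qquad w=\frac{t+N}{1+s},\qquad\mathbb Ew=t.$$
This posterior mean is a convex combination of $t\mathcal D$ and $t\mathcal D+Y-\mathbb EY$. Thus, (13) implies
$$\Gamma/2\le\mathbb E\phi(\mathbb E[X|Y])-\mathbb E\phi(X)=\mathbb E[we_N]\le t\varepsilon_m+\Gamma\,\mathbb P(N<m),$$
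where we used $w\le t$ on $\{N<m\}$. The variable $N$ has mean $8m$ and variance $8m(1+s)$. Chebyshev's inequality gives $\mathbb P(N<m)\le1/4$, and so $\Gamma\le4t\varepsilon_m$.

*Step 4: $K(2t)\le\Gamma$.* The unit jumps of $Y$ form a Poisson process $\Pi$ with intensity $rt\mathcal D$. By Jensen's inequality, (13) still holds with $\Pi-rt\mathcal D$ in place of $Y-\mathbb EY$.

Represent $\Pi$ as $N'\sim\mathrm{Poisson}(rt)$ independent points from $\mathcal D$. Since $rt\ge7m$, Chebyshev's inequality gives $\mathbb P(N'\ge m)\ge1/2$. Apply Jensen's inequality once more, conditioning on whether $N'\ge m$ and, if so, on the first $m$ points. This gives
$$\mathbb P(N'\ge m)\,K(u)\le\Gamma/2,\qquad u=t-rt+\mathbb E[N'|N'\ge m]\le2t.$$
Hence $K(2t)\le K(u)\le\Gamma$. By (12) and Step 3, $G_{2t}\le3\varepsilon_m$ for every finitely supported distribution.

*Step 5: general $\mathcal D$.* Apply this bound to the distribution $P_T$ and take expectations. Sampling $2t$ indices from $\{1,\dots,T\}$ produces a repetition with probability at most $(2t)^2/T$. Therefore,
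$$3\varepsilon_m\ge\mathbb E\phi(P_T)-\mathbb E\phi(P_{2t})-(2t)^2/T=G_{2t}-G_T-(2t)^2/T.$$
By (12), $G_T\le\varepsilon_m+m/T$. Letting $T\to\infty$ completes the proof. ∎

**Proof of Theorem 5.** The first inequality follows from $L_{\mathcal D}-L^*\le\mathrm{opt}_0+\mathrm{gen}$ and Theorem 3.

For the second, take an $n$-sample algorithm $\mathcal A'$ with worst-case excess risk at most $\varepsilon'$, where $\varepsilon'>\varepsilon_n$. Define $\mathcal A$ as follows. Draw $n$ indices independently and uniformly from $\{1,\dots,2n\}$. Relabel their distinct values as $1,2,\dots$ in order of first appearance. At most $n$ labels are used, so we can run $\mathcal A'$ on the corresponding sequence of training points.

List the supersample with the training points first, and extend the relabeling to a permutation of $\{1,\dots,2n\}$. The list is exchangeable and independent of the indices. Hence, given the empirical distribution of the supersample, the input of $\mathcal A'$ consists of $n$ independent draws from that distribution. It follows that
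$$\frac{\hat L+L_{\mathcal D}}2=\mathbb E\tilde L(F)\le\mathbb E\phi(P_{2n})+\varepsilon'\le L^*+\varepsilon'.$$
By (6) and Lemma 3, for every $\mathcal D$,
$$\kappa_0\le2\varepsilon'+8\varepsilon_{\lfloor n/480\rfloor}.\tag{14}$$
Since $\mathrm{gen}+\mathrm{opt}_0\ge L_{\mathcal D}-L^*\ge0$, we have $\mathrm{opt}_0\le\kappa_0$. Theorem 3 then gives $\mathrm{opt}_0+\mathcal B_{1/2}\le(1+2/\sqrt3)\kappa_0$. We conclude by letting $\varepsilon'\downarrow\varepsilon_n$ and using $\varepsilon_n\le\varepsilon_{\lfloor n/480\rfloor}$. ∎

### A.4 Proofs for Section 5

We use the following consequence of the Donsker-Varadhan formula. If $g\in\mathbb R^n$ is a bounded function of $(Y,\tilde Z)$, then
$$(\mathbb E\langle\sigma,g\rangle)^2\le2I(Y;S|\tilde Z)\,\mathbb E\|g\|_2^2.\tag{15}$$
Indeed, for an independent copy $\sigma'$ of $\sigma$, we have $\mathbb E\exp(\gamma\langle\sigma',g\rangle-\gamma^2\|g\|_2^2/2)\le1$. Hence $\gamma\mathbb E\langle\sigma,g\rangle-\gamma^2\mathbb E\|g\|_2^2/2\le I(Y;S|\tilde Z)$, and we optimize over $\gamma$. The same argument applies to a single coordinate and to a fixed $\tilde Z$.

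**Proof of Theorem 6.** Each bound in the theorem is at least $|\mathrm{gen}|$. For the noiseless bounds, this follows from (1) and Jensen's inequality. For the noisy bounds, it follows from (5) and the ordering (c) $\ge$ (d) $\ge$ (e).

*Upper bounds.* Row (e) follows from Theorem 5. For the other rows, run the algorithm in (14) on only the first $m$ training points. At sample size $m$, it has $\kappa_0=O(m^{-1/2})$. Its population loss and its loss on these $m$ points are therefore at most $L^*+O(m^{-1/2})$. By Lemma 3, its optimization error on all $n$ points is $O(m^{-1/2})$. The rows $i>m$ contribute no information.

- Bound (a) is $O(\sqrt{m/n})$. Take $m\asymp n^{1/2}$.
- Bound (b) is $O(m/n)$. Take $m\asymp n^{2/3}$.
- By (9), (10), and $c_i^2\le|c_i|$, bound (d) is $O((m/n)\,m^{-1/4})$. Take $m\asymp n^{4/5}$. For binary losses, (3) gives the same estimate for the noiseless samplewise bound.

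*Lower bounds for (a), (b), (c), and (e).* Let $\mathcal Z=\mathcal F=\{\pm1\}^k$ and $\ell(f,z)=\frac12-\langle f,z\rangle/(2k)$. The excess risk of empirical risk minimization is at most $1/(2k)$ times the expected $\ell_1$ error of the sample mean. This is at most $1/(2\sqrt m)$, so the problem is regular. For $k=1$, the standard two-point argument gives $\varepsilon_n=\Omega(n^{-1/2})$, which completes (e).

Let $\mathcal D$ be the product distribution with mean $\theta$, where the $(1+\theta_x)/2$ are independent $\mathrm{Beta}(\beta,\beta)$ variables and $\beta\ge1$. The posterior mean of $\theta$ is $n/(n+2\beta)$ times the sample mean. Averaging over the prior therefore gives
$$n\,\mathbb E[\mathrm{gen}]=\frac\beta k\,\mathbb E\langle F,\theta\rangle,\qquad\mathbb E[L_{\mathcal D}-L^*]=\frac12\Big(\mathbb E|\theta_1|-\frac1k\mathbb E\langle F,\theta\rangle\Big).$$
We have $\mathbb E\theta_1^2=1/(2\beta+1)$ and $\mathbb E\theta_1^4\le3(\mathbb E\theta_1^2)^2$, so Hölder's inequality gives $\mathbb E|\theta_1|\ge1/(3\sqrt\beta)$. Thus, for every algorithm, either $\sup_{\mathcal D}(\mathrm{opt}_0+\mathcal B)>1/(12\sqrt\beta)$, or there is a $\theta$ for which
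$$n\,\mathrm{gen}\ge\sqrt\beta/6.\tag{16}$$

Fix such a $\theta$. Let $A$ be the $n\times k$ matrix with rows $\tilde Z_{i,0}-\tilde Z_{i,1}$. Then $\Delta=AF/(2k)$, so $\|\Delta\|_2^2\le\|A\|_{\mathrm{op}}^2/(4k)$. The entries of $A$ are independent, centered, bounded by 2, and have variance at most 2. Bounding the deviations of $A^\top A$ and $AA^\top$ from their means in Frobenius norm gives
$$\mathbb E\|A\|_{\mathrm{op}}^2\le\min\{2n+4k\sqrt n,\ 2k+4n\sqrt k\}.$$

For (a) and (b), take $k=n^2$, so that $\mathbb E\|\Delta\|_2^2\le3/2$. Apply (15) to each coordinate with $g_i=\Delta_i$. The Cauchy-Schwarz inequality and (16) then give
$$\sum_iI(\lambda_i;S_i|\tilde Z)\ge\beta/108.$$
Bound (a) is therefore at least $\sqrt{\beta/(54n)}$, and we take $\beta=n^{1/2}$. Since $\sqrt{2x}\ge x$ on $[0,\log2]$, bound (b) is at least $\beta/(108n)$, and we take $\beta=n^{2/3}$.

For (c), take $k=\lfloor\sqrt n\rfloor$, so that $\mathbb E\|\Delta\|_2^2\le3\sqrt n$. Let $g$ be the orthogonal projection of $B$ onto the column space of $A$. This space contains $\Delta$ and has dimension at most $k$. Hence,
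$$\mathbb E\langle\sigma,g\rangle=\frac n2\,\mathrm{gen},\qquad\mathbb E\|g\|_2^2\le\frac14\mathbb E\|\Delta\|_2^2+k\le2\sqrt n.$$
By (15) and (16), bound (c) is at least $\sqrt\beta/(9n^{3/4})$. We take $\beta=n^{3/4}$.

*Lower bound for (d) and for binary losses.* By (10) and the disintegrated form of (15), both bounds in question satisfy
$$\mathcal B\ge\frac1n\sum_i\sqrt{\mathbb Ec_i^2}.\tag{17}$$

Let $k=\lceil n^{2/5}\rceil$. The sample space consists of $2k$ *labeled* points $(x,y)\in\{1,\dots,k\}\times\{\pm1\}$ and $k$ *plain* points. There are two kinds of hypotheses:

- Each $f\in\{\pm1\}^k$ has loss $\mathbf 1\{f_x\ne y\}$ on the labeled points and loss zero on the plain points.
- Each of $o_1,\dots,o_k$ has loss one on the corresponding plain point and loss zero elsewhere.

A uniformly random $o_j$ has risk at most $1/k$ under every distribution. Thus $L^*\le1/k$, and $\varepsilon_m\le m^{-1/2}$ for $m\le k^2$. For $m>k^2$, Bernstein's inequality and a union bound show that empirical risk minimization has excess risk $O(\sqrt{L^*k/m}+k/m)=O(m^{-1/2})$. The problem is therefore regular.

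Let $\tau=4k^2$. Draw the $2k$ labeled masses and the total plain mass from a $\mathrm{Dirichlet}(1,\dots,1,\tau-2k)$ distribution, and spread the plain mass uniformly. Let $Q$ be the total labeled mass, so that $\mathbb EQ=1/(2k)$. For each $x$, the smaller of the two label masses has mean $1/(2\tau)$. Hence $\mathbb EL^*\le k/(2\tau)$.

We may assume that $\sup_{\mathcal D}(\mathrm{opt}_0+\mathcal B)\le1/(16k)$, since otherwise we are done. Then $\tau\,\mathbb EL_{\mathcal D}\le3k/4$, and $\hat L\le2/k$ for every $\mathcal D$.

Let $U$ and $\hat U$ be the contributions of the labeled points to the population loss and the training loss of $F$. A labeled point that is seen $j$ times has posterior mean mass $(1+j)/(\tau+n)$. Therefore,
$$n\,\mathbb E[U-\hat U]=\mathbb E\big[k\,\mathbf 1\{F\in\{\pm1\}^k\}-\tau U\big]\ge k-\tau\,\mathbb EL_{\mathcal D}-\frac\tau k\,\mathbb EQ\ge\frac k4-2.$$
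The first inequality holds pointwise. If $F\in\{\pm1\}^k$, its population loss is $U$. If $F=o_j$, then $U=0$ and its population loss is $(1-Q)/k$.

Let $E_i$ be the event that row $i$ contains a labeled point. Compare $\sum_i\sigma_i\Delta_i\mathbf 1_{E_i}$ with its contribution from labeled points, which has mean $n\mathbb E[U-\hat U]$. The only additional negative terms are training losses in rows whose test point is labeled. Given $\mathcal D$, that test point is independent of the training loss. Thus, for large $n$,
$$\sum_i\mathbb E[c_i\mathbf 1_{E_i}]\ge\frac k4-2-n\,\mathbb E[Q\hat L]\ge\frac k4-2-\frac n{k^2}\ge\frac k8.$$

Given $\mathcal D$, we have $\mathbb P(E_i)\le2Q$. By the Cauchy-Schwarz inequality and (17), the left side is at most
$$n\,\mathbb E\sqrt{2Q}\ \sup_{\mathcal D}\mathcal B\le nk^{-1/2}\sup_{\mathcal D}\mathcal B.$$
We conclude that $\sup_{\mathcal D}\mathcal B\ge k^{3/2}/(8n)\ge n^{-2/5}/8$. ∎
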